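# D-Gap Functions and Generic Error Bounds for Monotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a Lipschitz condition, the D-gap functions of a weak vector equilibrium problem in $\mathbb R^n$ are known to give a global error bound with exponent $1/2$ when all $m$ components have strongly monotone partial gradients. We allow $q$ components to be merely monotone, the others being strongly monotone. The components are convex and locally Lipschitz in the second variable, and they satisfy a Lipschitz-type condition and a coercivity condition. They need not be differentiable or come from objective functions. The feasible set is any closed convex set of dimension $N\ge1$. For almost every linear perturbation we prove a global error bound whose exponent near the solution set is $1/(2\gamma)$, up to a logarithmic factor. Here $\gamma=2-1/\min\{m,N\}$ if $q=1$, and $\gamma=\min\{q,N\}$ if $q\ge2$. For $q=0$ the exponent $1/2$ holds for every perturbation. Examples show that none of these exponents can be increased.

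**Key words:** *vector equilibrium problem, D-gap function, global error bound, monotone bifunction, linear perturbation, cap covering*

**Mathematics Subject Classification:** *49J40, 47J20, 90C31, 90C33*

## 1 Introduction

Vector equilibrium problems cover multiobjective optimization as well as models with no underlying objective function, such as vector variational inequalities with nonsymmetric operators. Let $K\subseteq\mathbb R^n$ be a closed convex set of dimension $N\ge1$, and let $f=(f_1,\dots,f_m):\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ vanish on the diagonal. For $b=(b_1,\dots,b_m)\in(\mathbb R^n)^m$ put
$$f_i^b(x,y)=f_i(x,y)-\langle b_i,y-x\rangle .$$
We study the problems
$$weakVEP(b):\qquad\text{find } x\in K \text{ such that } f^b(x,y)\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in K,\tag{1.1}$$
and write $sol(b)$ for their solution sets.

An error bound estimates the distance to the solution set by the value of a merit function. For variational inequalities, Peng [13] and Yamashita, Taji and Fukushima [16] obtained an unconstrained merit function, the D-gap function, by subtracting two of Fukushima's regularized gap functions [8]. The construction was carried over to equilibrium problems in [19] and to vector variational inequalities in [4].

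The work closest to ours is that of Charitha [3], who introduced two D-gap functions $\phi_{\alpha\beta}$ and $\zeta_{\alpha\beta}$ for (1.1). By Theorems 4.4 and 4.6 of [3], their square roots give global error bounds if every $\nabla_yf_i(\cdot,y)$ is Lipschitz continuous and strongly monotone. For vector optimization, bounds under strong convexity appear in [6, 15], and error bounds for linear objectives are characterized in [9]. Criteria for D-gap error bounds for scalar nonmonotone variational inequalities are given in [11].

Without strong monotonicity, an individual problem may have no Hölder error bound at all. It is then natural to ask what holds for almost every $b$. For a scalar monotone variational inequality, Mignot's theorem [12] gives a local answer, since the solution is almost everywhere differentiable in $b$. For semialgebraic problems one can use Sard-type theorems [5]. Neither argument applies to (1.1). Our data are not semialgebraic, and (1.1) involves a continuum of scalarized problems, each with its own exceptional null set.

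We show that strong monotonicity can nevertheless be dropped. We keep convexity in $y$, a derivative-free form of the Lipschitz condition of [3], and a coercivity condition that is automatic when $K$ is bounded. Suppose that all components are monotone and exactly $q$ of them are not strongly monotone. Set
$$p=\min\{m,N\},\qquad \gamma=\begin{cases}1,&q=0,\\ 2-1/p,&q=1,\\ \min\{q,N\},&q\ge2.\end{cases}\tag{1.2}$$
For almost every $b$, both D-gap functions give a global error bound with exponent $1/(2\gamma)$ near $sol(b)$, up to a logarithm (Theorem 4.4). For $q=0$ there is no logarithm and no exceptional $b$, and we recover the bounds of [3] without differentiability. The exponent is optimal for all $m$, $N$ and $q$ (Theorem 5.3).

The proof draws on three earlier ideas: Krauss's representation of monotone operators by saddle functions [10], the cap coverings of Ewald, Larman and Rogers [7] and Bárány and Larman [2], and Yomdin's quantitative Sard theorem [17]. Our counting of caps by polarity is in the spirit of [1]. A convex function is nearly affine on a cap, whereas a monotone bifunction retains a skew bilinear part. These parts may cancel for some scalarization weights and not for others, and controlling this is the main additional difficulty.

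Section 2 relates the D-gap functions to approximate stationarity. Section 3 contains the geometric estimates, and Section 4 the error bounds. Applications and examples, including the proof of optimality, are given in Section 5.

## 2 D-Gap Functions

We write $B$ for the closed unit ball, $B(x,r)=x+rB$, $|E|$ for Lebesgue measure, $E^\circ$ for the polar set, and $S^m$ for the unit simplex. A weight used as a subscript denotes a weighted sum, as in $f_\xi=\sum_i\xi_if_i$. The following conditions are assumed for every $i$ throughout.

**Assumption A.** For each $x\in\mathbb R^n$, the function $f_i(x,\cdot)$ is convex and locally Lipschitz on $K$.

D1) There is $L\ge0$ such that, for $x,x'\in\mathbb R^n$ and $y,z\in K$,
$$|f_i(x,y)-f_i(x,z)-f_i(x',y)+f_i(x',z)|\le L\|x-x'\|\,\|y-z\|.$$

D2) $f_i$ is monotone, that is, $f_i(x,y)+f_i(y,x)\le0$ for $x,y\in K$.

D3) There are $o\in K$, $\mu_0>0$ and $C_0$, independent of $i$, with $f_i(x,o)\le C_0-\mu_0\|x-o\|^2$ for $x\in K$.

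We call $f_i$ *strongly monotone* if D2) holds with $-\mu\|x-y\|^2$ in place of $0$, for some $\mu>0$.

**Remark 2.1.** The local Lipschitz property is automatic if $f_i(x,\cdot)$ is continuously differentiable, or convex on $\mathbb R^n$. Condition C1) of [3] says that $\nabla_yf_i(\cdot,y)$ is uniformly Lipschitz, and it gives D1) by the mean value theorem. Condition C2), in the form used in the proofs of [3], is
$$\langle\nabla_yf_i(x,y)-\nabla_yf_i(x',y),x-x'\rangle\ge\mu\|x-x'\|^2 .$$
In the same way, it makes $f_i$ strongly monotone. Strong monotonicity gives D3), because $f_i(o,\cdot)$ has an affine minorant. Thus the setting of [3] falls under the case $q=0$.

Let $H$ satisfy B1)–B5) of [3]. That is, $H\ge0$ is continuously differentiable and vanishes exactly on the diagonal, and $H(x,\cdot)$ is strongly convex with Lipschitz gradient, uniformly in $x$. Then for some $\lambda,L_H>0$,
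$$H(x,y)\ge\lambda\|x-y\|^2,\qquad\|\nabla_yH(x,y)\|\le L_H\|x-y\|.\tag{2.1}$$
For $0<\alpha<\beta$ define
$$\psi^b_\alpha(x,\xi)=\max_{y\in K}\{-f^b_\xi(x,y)-\alpha H(x,y)\},\qquad\phi^b_\alpha(x)=\min_{\xi\in S^m}\psi^b_\alpha(x,\xi).$$
The D-gap functions of [3] are
$$\phi^b_{\alpha\beta}(x)=\min_{\xi\in S^m}\{\psi^b_\alpha(x,\xi)-\psi^b_\beta(x,\xi)\},\qquad\zeta^b_{\alpha\beta}=\phi^b_\alpha-\phi^b_\beta .$$

**Definition 2.2.** A point $y\in K$ is *$r$-stationary* if there is $\xi\in S^m$ with $f^b_\xi(y,z)\ge-r\|z-y\|$ for all $z\in K$.

Every $0$-stationary point belongs to $sol(b)$.

**Lemma 2.3.** (i) *We have $0\le\phi^b_{\alpha\beta}\le\zeta^b_{\alpha\beta}$. There is a constant $C$ such that, for every $x\in\mathbb R^n$, there are $r\ge0$ and an $r$-stationary point $y$ with $\|x-y\|+r\le C\phi^b_{\alpha\beta}(x)^{1/2}$.*

(ii) *If $y\notin sol(b)$ is $r$-stationary, its weight can be chosen with at most $p$ nonzero entries.*

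*Proof.* (i) If $\xi$ minimizes $\psi^b_\alpha(x,\cdot)$, then $\zeta^b_{\alpha\beta}(x)\ge\psi^b_\alpha(x,\xi)-\psi^b_\beta(x,\xi)\ge\phi^b_{\alpha\beta}(x)$.

Now let $\xi$ attain $\phi^b_{\alpha\beta}(x)$, and let $y$ attain $\psi^b_\beta(x,\xi)$. Testing $\psi^b_\alpha$ with $y$ gives $\phi^b_{\alpha\beta}(x)\ge(\beta-\alpha)\lambda\|x-y\|^2$. By the optimality of $y$ and (2.1),
$$f^b_\xi(x,z)-f^b_\xi(x,y)\ge-\beta L_H\|x-y\|\,\|z-y\|\qquad(z\in K).$$
By D1), $y$ is $r$-stationary with $r=(L+\beta L_H)\|x-y\|$.

(ii) Work in the affine hull of $K$. The sum rule [14, Theorem 23.8] gives subgradients $v_i$ of $f_i^b(y,\cdot)|_K$ at $y$, for those $i$ with $\xi_i>0$, such that $\|v_\xi\|\le r$. Their convex hull does not contain $0$, since $y\notin sol(b)$. Its point of least norm therefore lies in a face contained in a hyperplane. By Carathéodory's theorem, this point is a convex combination of at most $N$ of the $v_i$. □

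By a *saddle function* on a compact convex set $D$ we mean a Lipschitz function $k:D\times D\to\mathbb R$ that is convex in the second variable and satisfies $k(x,y)=-k(y,x)$. The next lemma adapts the representation of Krauss [10].

**Lemma 2.4.** *Let $D=K\cap B(o,R)$. There are saddle functions $k_i$ on $D$ with*
$$f_i(x,y)\le k_i(x,y)\le-f_i(y,x).\tag{2.2}$$
*Put $k_i^b(x,y)=k_i(x,y)-\langle b_i,y-x\rangle$. If $\xi\in S^m$ and $k_\xi^b(x,\cdot)\ge0$ on $D$, then $f^b_\xi(x,\cdot)\ge0$ on $D$. If in addition $\|x-o\|<R$, then $x\in sol(b)$.*

*Proof.* By Assumption A and D1), $f_i$ is continuous on $D\times D$ and $M$-Lipschitz in $y$ for some $M$. Set
$$\tilde k_i(x,y)=\sup\Big\{\sum_js_jf_i(x_j,y)-M\Big\|x-\sum_js_jx_j\Big\|\Big\},$$
the supremum being over finite convex combinations of points $x_j\in D$. This function is concave in $x$, convex in $y$, $M$-Lipschitz in each variable, and at least $f_i$. With $\bar x=\sum s_jx_j$, D2) and convexity give
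$$\sum_js_jf_i(x_j,y)\le-f_i(y,\bar x)\le-f_i(y,x)+M\|x-\bar x\|.$$
So $\tilde k_i$ satisfies (2.2), and hence so does $k_i(x,y)=\frac12(\tilde k_i(x,y)-\tilde k_i(y,x))$.

If $k^b_\xi(x,\cdot)\ge0$, then $f^b_\xi(\cdot,x)\le0$ on $D$. For $y\in D$ and $y_s=x+s(y-x)$ with $0<s<1$, convexity gives
$$0\le(1-s)f^b_\xi(y_s,x)+sf^b_\xi(y_s,y).$$
Thus $f^b_\xi(y_s,y)\ge0$, and we let $s\downarrow0$. The last assertion follows from the convexity of $f^b_\xi(x,\cdot)$. □

## 3 Cap Coverings

In this section $D\subset\mathbb R^N$ is a convex body, $0<t\le\ell^2\le1$, and $\epsilon=\sqrt t$. Constants $C,c>0$ may change from line to line, but never depend on $t$ or $\ell$.

For a saddle function $k$ put
$$\delta k(x;h)=k(x,x+h)+k(x,x-h).$$
This is nonnegative, even and convex in $h$. We first show that $k$ is close to the bifunction of a skew affine operator wherever $\delta k$ is small.

**Lemma 3.1.** *Let $k$ be a saddle function on $D$ that is $M$-Lipschitz in each variable. Let $E=-E$ be a convex body with $x+E\subseteq D$ and $\delta k(x;\cdot)\le\tau$ on $E$. Then there are a vector $a$ with $\|a\|\le M$ and a skew-symmetric matrix $A$ such that*
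$$|k(x+u,x+v)-\langle a+Au,v-u\rangle|\le C_N\tau\qquad(u,v\in E),$$
*where $C_N=8+16N$.*

*Proof.* Let $a$ be a subgradient of $k(x,\cdot)$ at $x$, and put $\kappa(u,v)=k(x+u,x+v)-\langle a,v-u\rangle$. Then $0\le\kappa(0,v)\le\tau$ on $E$. Convexity and concavity give
$$\kappa(u,v)+\kappa(u,-v)\ge-2\tau,\qquad\kappa(u,v)+\kappa(-u,v)\le2\tau .$$
The four numbers $\kappa(\pm u,\pm v)$ thus have sum at most $4\tau$, and so $\kappa(u,v)+\kappa(u,-v)\le6\tau$.

Let $g(u)$ be a subgradient of $\kappa(u,\cdot)$ at $0$. Then $0\le\kappa(u,v)-\kappa(u,0)-\langle g(u),v\rangle\le8\tau$. Therefore
$$|\kappa(u,v)-\langle g(u),v\rangle|\le8\tau,\qquad|\langle g(u),v\rangle+\langle g(v),u\rangle|\le16\tau .$$
Choose $e_1,\dots,e_N\in E$ with maximal determinant. Each $v\in E$ equals $\sum v_le_l$ with $|v_l|\le1$. Hence $\kappa$ is within $C_N\tau$ of the bilinear form $-\sum_lv_l\langle g(e_l),u\rangle$. Since $\kappa$ is antisymmetric, it is also within $C_N\tau$ of the antisymmetric part of this form. □

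The *cap* of $k$ at $x\in\operatorname{int}D$ is the symmetric convex body
$$E(x)=\{h:\ \|h\|\le\ell,\ x\pm h\in D,\ \delta k(x;h)\le t\}.$$
It is an analogue of a Macbeath region. Put $D_t=\{x:B(x,t)\subseteq D\}$.

For a centred ellipsoid $P$ with semiaxes $\rho_l$, let $Q=tP^\circ$. Let $\hat P$ and $\hat Q$ be the ellipsoids with the same axes as $P$ and semiaxes $\max\{\rho_l,\epsilon\}$ and $\max\{t/\rho_l,\epsilon\}$, respectively. Define
$$w(P)=\epsilon^{-N}|\hat P|\,|\hat Q| .$$

**Lemma 3.2.** *Let $k$ be as in Lemma 3.1. There are finitely many points $x_j\in D_t$, with caps $E_j=E(x_j)$ and centred ellipsoids $P_j\subseteq E_j\subseteq\sqrt NP_j$, such that:*

(i) *for every $x\in D_t$ there is $j$ with $x\in x_j+\frac14E_j$ and $cE(x)\subseteq E_j$;*

(ii) $\sum_jw(P_j)\le C$.

*The constants depend only on $N$, $D$ and $M$.*

*Proof.* Put $\delta_0=1/(4C_N)$ and $\delta_1=\delta_0^2/8$. If $z\in x+\frac12E(x)$, then Lemma 3.1 gives $\delta k(z;\cdot)\le2C_Nt$ on $\frac12E(x)$. By convexity, $E(z)\supseteq\delta_0E(x)$. If $z\in x+\delta_1E(x)$, it follows that $x\in z+\frac12E(z)$, and hence
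$$\delta_0E(x)\subseteq E(z)\subseteq\delta_0^{-1}E(x).\tag{3.1}$$

Choose a maximal family of points $x_j\in D_t$ for which the sets $x_j+\delta_1E_j$ are disjoint. It is finite because $E_j\supseteq ctB$. For $x\in D_t$, the set $x+\delta_1E(x)$ meets one of these sets. By (3.1), $\delta_0^2E(x)\subseteq E_j$ for that $j$, and (i) follows. The ellipsoids $P_j$ are given by John's theorem.

To prove (ii), define for $x\in D_{t/2}$
$$V(x)=\{v:\ k(x,z)\ge\langle v,z-x\rangle-t\ \ \forall z\in D\},$$
$$W(x)=V(x)+\epsilon B,\qquad\Delta(x)=W(x)-W(x).$$
The sets $V(x)$ are nonempty, compact and convex, and lie in $(M+2)B$. The map $V$ has closed graph, so the sets and functions below are measurable. Antisymmetry of $k$ gives
$$\langle v-v',x-x'\rangle\ge-2t\qquad(v\in V(x),\ v'\in V(x')).\tag{3.2}$$

We claim that
$$tE(x)^\circ\subseteq2\Delta(x).\tag{3.3}$$
Let $h\in t\Delta(x)^\circ$, so that $\|h\|\le\epsilon\le\ell$. Let $a$ be a subgradient of $k(x,\cdot)$ at $x$. Put $g(s)=k(x,x+sh)-s\langle a,h\rangle\ge0$, with $g(s)=+\infty$ if $x+sh\notin D$. The formula for the support function of an approximate subdifferential [14, Section 23] gives
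$$\inf_{s,s'>0}\Big\{\frac{g(s)+t}{s}+\frac{g(-s')+t}{s'}\Big\}=\max_{v,v'\in V(x)}\langle v-v',h\rangle\le t .$$
Choose $s,s'$ for which the sum is at most $2t$. Then $s,s'\ge\frac12$, and convexity yields $g(\frac12)+g(-\frac12)\le t$. Thus $h/2\in E(x)$, and taking polars gives (3.3).

Next we claim that
$$\int_{D_{t/2}}|\Delta(x)|^2\,dx\le Ct^N.\tag{3.4}$$
Let $Y(x)=\{y:\ y-x+\frac1{4N}\Delta(x)\subseteq W(x)\}$. These sets lie in a fixed ball. By John's theorem $W(x)$ contains a translate of $\frac1{2N}\Delta(x)$, so $|Y(x)|\ge c|\Delta(x)|$.

Put $U_y=\{x:y\in Y(x)\}$. If $x,x'\in U_y$ and $u\in\frac1{4N}\Delta(x)$, then $y-x+u\in W(x)$ and $y-x'\in W(x')$. By (3.2),
$$-2t\le\langle u,x-x'\rangle-\|x-x'\|^2+2\epsilon\|x-x'\|\le\langle u,x-x'\rangle+t .$$
Hence $U_y\subseteq x+12Nt\,\Delta(x)^\circ$. John's theorem also gives $|\Delta(x)||\Delta(x)^\circ|\le C$, so $|U_y||\Delta(x)|\le Ct^N$ for every $x\in U_y$. By Fubini's theorem,
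$$\int|\Delta(x)|^2dx\le C\int\!\!\int_{U_y}|\Delta(x)|\,dx\,dy\le Ct^N,$$
which is (3.4).

The disjoint sets $x_j+\delta_1E_j$ lie in $D_{t/2}$. On the $j$th set we have $\Delta(x)\supseteq c\hat Q_j$, by (3.1), (3.3) and the inclusion $\Delta(x)\supseteq\epsilon B$. So (3.4) gives $\sum_j|P_j||\hat Q_j|^2\le Ct^N$. Finally, $\rho\max\{t/\rho,\epsilon\}=\epsilon\max\{\rho,\epsilon\}$, so $|P_j||\hat Q_j|^2=t^N|B|\,w(P_j)$. This proves (ii). □

We next estimate the set of nearly critical parameters of a skew affine problem. We recall the following result.

**Theorem 3.3** (Yomdin [17]; see also [18]). *Let $g$ be a real polynomial on a Euclidean ball of radius $\rho$. The values of $g$ at the points of the ball where $\|\nabla g\|\le\tau$ can be covered by intervals of length $\rho\tau$, whose number is bounded in terms of the degree and the dimension only.*

**Lemma 3.4.** *Let $\Lambda\ge1$, let $e$ be a unit vector, and let $P\subseteq\ell B$ be a centred ellipsoid. Let $\sigma\in(0,1]^m$ with $\sigma_m=1$. Let the vectors $a_i$ and the skew-symmetric matrices $A_i$ have norms at most $\Lambda$, and write $G_i(u)=a_i+A_iu-b_i$. Let $\mathcal B$ be the set of $b\in(\Lambda B)^m$ for which there are $\xi,u,h$ with*
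$$\xi_m=1,\quad\sigma_i\le\xi_i\le2\sigma_i,\quad u,h\in\Lambda P,\quad\langle h,e\rangle=\ell/\Lambda,\tag{3.5}$$
$$G_\xi(u)\in\Lambda Q,\quad A_\xi h\in\Lambda Q,\quad\sigma_i|\langle G_i(u),h\rangle|\le\Lambda t\quad(1\le i\le m).\tag{3.6}$$
*Then, with $C$ depending only on $N$, $m$ and $\Lambda$,*
$$|\mathcal B|\le C\,w(P)\,\frac t{\ell^2}\prod_{i<m}\Big(1+\frac{\sigma_i}\ell\Big).$$

*Proof.* The set $\mathcal B$ is compact. Let $\pi$ be the projection that deletes the single coordinate $s=\langle b_m,e\rangle$. We estimate the fibres of $\pi$ in $\mathcal B$, and then the image $\pi\mathcal B$.

*Step 1: the fibres.* Fix $\pi b$. For $\xi_m=1$ and $\langle h,e\rangle=\ell/\Lambda$, the polynomial
$$g(\xi,u,h)=\langle G_\xi(u),h\rangle+s\ell/\Lambda$$
has degree at most $3$ and does not depend on $s$. Use the coordinates $\xi_i/\sigma_i$ for $i<m$, linear coordinates for $u$ in which $P$ is a unit ball, and affine coordinates for $h$ in which a translate of $P\cap e^\perp$ is a unit ball. The set (3.5) then lies in a ball of radius $C$.

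The partial derivatives of $g$ in $\xi_i/\sigma_i$, $u$ and $h$ are represented by $\sigma_i\langle G_i(u),h\rangle$, $-A_\xi h$ and $G_\xi(u)$. So (3.6) gives $\|\nabla g\|\le Ct$ in these coordinates, and also $|g-s\ell/\Lambda|\le Ct$. By Theorem 3.3, each fibre has measure at most $Ct/\ell$.

*Step 2: freezing the weight.* Let $I=\{i<m:\sigma_i\ge\epsilon\}$, and let $\nu$ be its cardinality. Let $\Omega$ be the $\nu$-dimensional box of weights $\eta$ with $\eta_i\in[\sigma_i,3\sigma_i]$ for $i\in I$ and $\eta_i=\sigma_i$ otherwise. If $\nu=0$, integration over $\Omega$ means evaluation, and empty determinants equal $1$.

If (3.5) and (3.6) hold and $\|\eta-\xi\|_\infty\le\epsilon$, then
$$G_\eta(u)\in C\hat Q,\qquad A_\eta h\in C\hat Q,\qquad|\langle G_i(u),h\rangle|\le C\epsilon\quad(i\in I).\tag{3.7}$$
Let $\mathcal B_\eta$ be the set of $b\in(\Lambda B)^m$ satisfying (3.7) for some $u,h$ as in (3.5). For each $\xi$, the weights $\eta\in\Omega$ with $\|\eta-\xi\|_\infty\le\epsilon$ have measure at least $\epsilon^\nu$. Hence
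$$|\pi\mathcal B|\le\epsilon^{-\nu}\int_\Omega|\pi\mathcal B_\eta|\,d\eta.\tag{3.8}$$

*Step 3: the skew terms.* Fix $\eta\in\Omega$ and put $X=\{x\in\hat P:A_\eta x\in\hat Q\}$. This is a symmetric convex body with $c\epsilon B\subseteq X\subseteq\ell B$. Let $\Pi$ be the orthogonal projection onto the span of the axes of $P$ with $\rho_l\ge\epsilon$, and put $\bar A_i=\Pi A_i\Pi$. For $x\in X$ we have $\|x-\Pi x\|\le\epsilon$ and $\|\Pi A_\eta x\|\le\epsilon$, so $\|\bar A_\eta x\|\le C\epsilon$.

Since $\bar A_\eta$ is skew-symmetric, the matrix
$$T(\eta)=\big(\mathrm{Id}+(\ell/\epsilon)\bar A_\eta\big)^{-1}$$
exists and has norm at most $1$. Any $x,x'\in X$ can be written as $x=Tv$ and $x'=T^\top v'$ with $\|v\|,\|v'\|\le C\ell$. As $\partial_iT=-(\ell/\epsilon)T\bar A_iT$, we get
$$\langle A_ix,x'\rangle=-(\epsilon/\ell)\langle(\partial_iT)v,v'\rangle+O(\epsilon).$$

Let $J$ be the derivative of the map $(\eta_i)_{i\in I}\mapsto((\eta_i)_{i\in I},\ell T(\eta))$, and let $Z\subset\mathbb R^I$ be the image of the unit ball under $\epsilon J^\top$. Then $Z$ contains the ball of radius $\epsilon$, and
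$$(\langle A_ix,x'\rangle)_{i\in I}\in CZ\quad(x,x'\in X),\qquad|Z|\le C\epsilon^\nu\sqrt{\det J^\top J}.\tag{3.9}$$

Each maximal minor of $J$ is the Jacobian of a map whose coordinates are some of the $\eta_i$ and some entries of $\ell T$. This map is rational of bounded degree, with nonvanishing denominator. By Bézout's theorem, each value has a bounded number of nondegenerate preimages. The coordinates range over intervals of lengths $2\sigma_i$ and $2\ell$, respectively. The area formula and the Cauchy–Binet formula therefore give
$$\int_\Omega\sqrt{\det J^\top J}\,d\eta\le C\prod_{i\in I}(\sigma_i+\ell).\tag{3.10}$$

*Step 4: the image.* Cover $\Lambda P$ by at most $C|\hat P|/|X|$ sets $u_0+X$ with $u_0\in\Lambda P$.

The vectors $h$ in (3.7) lie in $CX\cap\{\langle\cdot,e\rangle=\ell/\Lambda\}$. Take a maximal $\epsilon$-separated set of points $h_0$ in this section. The cones with vertex $0$ over the discs $h_0+\frac\epsilon3(B\cap e^\perp)$ have disjoint interiors and lie in a fixed multiple of $X$. So there are at most $C|X|/(\ell\epsilon^{N-1})$ points $h_0$.

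If $u\in u_0+X$ and $\|h-h_0\|\le\epsilon$, then (3.7) and (3.9) give
$$(\langle b_i-a_i-A_iu_0,h_0\rangle)_{i\in I}\in CZ,\qquad b_\eta\in a_\eta+A_\eta u_0+C\hat Q .$$
Since $\|h_0\|\ge\ell/\Lambda$, the first condition confines $(b_i)_{i<m}$ to a set of measure at most $C|Z|\ell^{-\nu}$. For each such choice, the second confines the projection of $b_m$ on $e^\perp$ to a set of measure at most $C|\hat Q|/\epsilon$, because $\hat Q\supseteq\epsilon B$. Summing over $u_0$ and $h_0$, we obtain
$$|\pi\mathcal B_\eta|\le C\,w(P)\,\ell^{-1-\nu}|Z| .$$
By (3.8)–(3.10), $|\pi\mathcal B|\le Cw(P)\ell^{-1}\prod_{i\in I}(1+\sigma_i/\ell)$. Together with Step 1, this proves the lemma. □

## 4 Error Bounds

We identify the affine hull of $K$ with $\mathbb R^N$. Stationarity and $sol(b)$ depend only on the projections of the $b_i$ onto this space, and null sets pull back to null sets. For these notions we may therefore take $b_i\in\mathbb R^N$.

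Fix $R>0$ and $\vartheta\in(0,1)$, and let $D$ and $k_i$ be as in Lemma 2.4. Until Theorem 4.4 we assume $\|b_i\|\le R$, and constants may depend on $f$, $K$, $R$ and $\vartheta$.

**Definition 4.1.** A point $x_0\in D$ is an *$(\ell,t)$-solution* if $k^b_\xi(x_0,\cdot)\ge-t$ on $D\cap B(x_0,\ell)$ for some $\xi\in S^m$. The parameter $b$ is *$(\ell,t)$-exceptional* if there is an $(\ell,t)$-solution $x_0$ such that $B(x_0,\ell/2)$ contains no $(\ell/2,\vartheta t)$-solution.

An exceptional parameter produces a segment of approximate solutions with a common weight, along which each weighted component is small.

**Lemma 4.2.** *If $b$ is $(\ell,t)$-exceptional, there are $\xi\in S^m$ and a segment $\Sigma=[\bar x-g,\bar x+g]\subseteq D$ with $\vartheta\ell/4\le\|g\|\le\ell$ such that*
$$k^b_\xi(x',z)\ge-Ct\qquad(x'\in\Sigma,\ z\in D\cap B(\bar x,\ell/4)),\tag{4.1}$$
$$\xi_i|k_i^b(x',x'')|\le Ct\qquad(x',x''\in\Sigma,\ 1\le i\le m).\tag{4.2}$$

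*Proof.* Let $x_0$ be as in Definition 4.1. Put $D'=D\cap B(x_0,\ell)$ and
$$\Theta(\xi,x)=\max_{z\in D'}k^b_\xi(z,x),\qquad\chi(x)=2t\|x-x_0\|/\ell .$$
Let $(\xi,x)$ minimize $\Theta+\chi$ on $S^m\times D'$, and put $\tau=\Theta(\xi,x)\ge0$. The minimum is at most $t$, so $\tau\le t$ and $\|x-x_0\|\le\ell/2$. Thus $x$ is an $(\ell/2,\tau)$-solution, and so $\tau>\vartheta t$.

Let $(\xi',x')\in S^m\times D'$, and compare $(\xi,x)$ with $(1-s)(\xi,x)+s(\xi',x')$. Convexity in the second variable gives
$$\tau+\chi(x)\le(1-s)^2\tau+s(1-s)\max_{z\in D'}\{k^b_{\xi'}(z,x)+k^b_\xi(z,x')\}+(1-s)\chi(x)+s\chi(x')+O(s^2).$$
Letting $s\downarrow0$, we find
$$\max_{z\in D'}\{k^b_{\xi'}(z,x)+k^b_\xi(z,x')+\chi(x')\}\ge2\tau+\chi(x).$$
The expression in braces is concave in $z$ and jointly convex in $(\xi',x')$. By the minimax theorem, a single point $z=y\in D'$ satisfies this inequality for all $(\xi',x')$.

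We have $k_\xi^b(y,x)\le\tau$. Taking $x'=x$ therefore gives $k_i^b(y,x)\ge\tau$ for all $i$, with equality when $\xi_i>0$. Taking $\xi'=\xi$ gives
$$k^b_\xi(y,x')\ge\tau+\chi(x)-\chi(x')\ge-2t\qquad(x'\in D').$$
At $x'=y$ the first inequality yields $\|y-x\|\ge\vartheta\ell/2$.

Let $\Sigma=[x,y]$. Its midpoint $\bar x$ is within $3\ell/4$ of $x_0$. Since $k^b_\xi(x,\cdot)\ge-t$ on $D'$, concavity gives $k^b_\xi\ge-2t$ on $\Sigma\times D'$. This proves (4.1), and also shows that $|k^b_\xi|\le2t$ on $\Sigma\times\Sigma$.

Consequently $\xi_i\,\delta k^b_i(\bar x;g)\le4t$. Lemma 3.1 in dimension one gives numbers $\tau_i$ with
$$\xi_ik^b_i(\bar x+sg,\bar x+s'g)=\tau_i(s'-s)+O(t)\qquad(|s|,|s'|\le1).$$
Since $\xi_ik^b_i(y,x)=\xi_i\tau\in[0,t]$, we have $\tau_i=O(t)$. This proves (4.2). □

**Proposition 4.3.** *There are $c_*\in(0,1]$ and $C$ such that the following holds for $0<\ell\le\frac12$ and $0<t\le c_*\ell^2$. If $q=0$, no parameter is $(\ell,t)$-exceptional. If $q\ge1$, the $(\ell,t)$-exceptional parameters form a set of outer measure at most*
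$$C\,\frac t{\ell^{q+1}}\Big(1+\frac t{\ell^3}\Big)^{m-q}\log^{m-1}\frac1t .\tag{4.3}$$

*Proof.* *Step 1: normalization.* Let $b$ be exceptional, and take $\xi$ and $\Sigma$ from Lemma 4.2. Divide $\xi$ by its largest entry. At the cost of a factor $m$ in the estimate, we may assume that this entry is $\xi_m$. Replace each $\xi_i$ by $\max\{\xi_i,t\}$. Finally, move $\Sigma$ into $D_t$ by a homothety of ratio $1-Ct$ centred at a fixed interior point of $D$.

The $k_i^b$ are uniformly Lipschitz. So, if $c_*$ is small, (4.1) and (4.2) remain true with a larger $C$ and with $\ell/8$ in place of $\ell/4$, and $\|g\|\ge\vartheta\ell/8$. Choose powers of two $\sigma_i\in[t/2,1]$ with $\sigma_i\le\xi_i<2\sigma_i$.

*Step 2: models independent of $b$.* For each such $\sigma$, apply Lemma 3.2 to $k_\sigma$. On $E_j$ we have $\delta k_i(x_j;\cdot)\le t/\sigma_i$. Lemma 3.1 gives bounded vectors $a_i$ and skew-symmetric matrices $A_i$, depending on $\sigma$ and $j$, with
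$$\sigma_i|k_i(x_j+u,x_j+v)-\langle a_i+A_iu,v-u\rangle|\le Ct\qquad(u,v\in E_j).\tag{4.4}$$
By (2.2) and convexity, $-k_i(x,2x-y)\le f_i(x,y)\le k_i(x,y)$ whenever the points involved lie in $D$. Hence
$$\sigma_i|f_i(x_j+u,x_j+v)-\langle a_i+A_iu,v-u\rangle|\le Ct\qquad(u,v\in\tfrac13E_j).\tag{4.5}$$

Now D1) gives $|\langle A_iu,v\rangle|\le L\|u\|\|v\|+Ct/\sigma_i$ for $u,v\in\frac13E_j$. In the principal axes of $P_j$, the entries of $A_i$ therefore satisfy
$$|(A_i)_{ll'}|\le L+\frac{Ct}{\sigma_i\rho_l\rho_{l'}}.$$
Truncating each entry to $[-L,L]$ preserves skew-symmetry. It also preserves (4.4) and (4.5), with a larger $C$. So we may assume that $\|A_i\|\le NL$.

*Step 3: reduction to Lemma 3.4.* By (4.2), $cg\in E(\bar x)$. By Lemma 3.2(i), there is $j$ with $u:=\bar x-x_j\in\frac14E_j$ and $c'g\in\frac14E_j$, where $c'\in(0,1]$ is a constant. Let $h=sg$ with $0<s\le c'$, and write $G_i(u)=a_i+A_iu-b_i$.

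For $v\in\frac18E_j$, apply (4.1) and (4.4) to the pairs $(\bar x,\bar x+v)$ and $(\bar x+h,\bar x+v)$. This gives
$$\langle G_\xi(u),v\rangle\ge-Ct,\qquad\langle G_\xi(u)+A_\xi h,v-h\rangle\ge-Ct .$$
The first inequality shows that $G_\xi(u)\in CQ_j$. Since $\langle A_\xi h,h\rangle=0$, the second then shows that $A_\xi h\in CQ_j$. By (4.2) and (4.4), $\sigma_i|\langle G_i(u),h\rangle|\le Ct$. None of these constants depends on $s$.

Choose a signed coordinate vector $e$ with $\langle g,e\rangle\ge\|g\|/\sqrt N$. For a large constant $\Lambda$, we can choose $s$ so that $\langle h,e\rangle=\ell/\Lambda$. Thus $b$ belongs to the set $\mathcal B$ of Lemma 3.4 determined by $(\sigma,j,e)$.

*Step 4: summation.* Suppose that $f_i$ is strongly monotone with modulus $\mu$. Adding (4.5) at $(0,h)$ and at $(h,0)$ gives $\mu\sigma_i\|h\|^2\le Ct$, so
$$\sigma_i\le Ct/\ell^2.\tag{4.6}$$
For small $c_*$ this is incompatible with $\sigma_i=1$. Hence $f_m$ is not strongly monotone, which settles the case $q=0$.

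For fixed $\sigma$, Lemmas 3.4 and 3.2(ii) bound the measure of the union over $j$ and $e$ by
$$Ct\ell^{-2}\prod_{i<m}(1+\sigma_i/\ell).$$
The sum of $1+\sigma_i/\ell$ over the dyadic values of $\sigma_i$ is at most $C\ell^{-1}\log(1/t)$. We use this for the $q-1$ indices $i<m$ whose components are not strongly monotone. For the other $m-q$ indices, (4.6) bounds the sum by $C(1+t/\ell^3)\log(1/t)$. This gives (4.3). □

We can now prove the main result. With $p$ and $\gamma$ as in (1.2), put $\omega(0)=0$ and, for $r>0$,
$$\omega(r)=\begin{cases}r,&q=0,\\ r+\big(r\log^{p+1}(2+1/r)\big)^{1/\gamma},&q\ge1.\end{cases}$$

**Theorem 4.4.** *Let Assumption A and D1)–D3) hold, and let exactly $q$ of the $f_i$ fail to be strongly monotone on $K$. Then $sol(b)\ne\emptyset$ for every $b$. Moreover, there is a Lebesgue null set $\mathcal N\subset(\mathbb R^n)^m$, empty if $q=0$, with the following property. For every $b\notin\mathcal N$, every $H$ satisfying B1)–B5) and all $0<\alpha<\beta$, there is $C>0$ such that*
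$$d(x,sol(b))\le C\,\omega\Big(\sqrt{\phi^b_{\alpha\beta}(x)}\Big)\quad\text{and}\quad d(x,sol(b))\le C\,\omega\Big(\sqrt{\zeta^b_{\alpha\beta}(x)}\Big)\qquad\forall x\in\mathbb R^n .$$

*Proof.* By D3), there is $C_b$ such that, for $y\in K$, $\xi\in S^m$ and $r\ge0$,
$$f^b_\xi(y,o)\ge-r\|y-o\|\quad\Longrightarrow\quad\|y-o\|\le C_b(1+r).\tag{4.7}$$
Take $R>C_b$ and any $\xi\in S^m$. The minimax theorem and antisymmetry give $x\in D$ with $k^b_\xi(x,\cdot)\ge0$. By Lemma 2.4 and (4.7), $x\in sol(b)$.

We next define $\mathcal N$. A *subproblem* is obtained by keeping $m'\le p$ of the components. Its solutions belong to $sol(b)$. Put $\vartheta=2^{-\gamma-p-2}$. For each integer $R\ge1$, choose $c_*$ in Proposition 4.3 so that it is valid for all subproblems. For $j\ge1$ set
$$\ell_j=2^{-j},\qquad t_j=\begin{cases}c_*\ell_j^2,&q=0,\\ c_*\ell_j^{1+\gamma}j^{-p-1},&q\ge1.\end{cases}$$
Then $t_{j+1}\ge\vartheta t_j$.

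Consider a subproblem in which $q'$ components are not strongly monotone. If $q'=0$, it has no $(\ell_j,t_j)$-exceptional parameters. Otherwise, by (4.3), those with $\|b_i\|\le R$ have outer measure at most
$$Cj^{-2}\,\ell_j^{\gamma-q'}(1+\ell_j^{\gamma-2})^{m'-q'} .$$
If $\gamma\ge2$, then $q'\le\gamma$, and this is $O(j^{-2})$. If $\gamma<2$, then $q'=1$ and $\gamma=2-1/p$, so it is $O(j^{-2}\ell_j^{1-m'/p})=O(j^{-2})$.

Apply the Borel–Cantelli lemma for each integer $R$ and each subproblem. We obtain a null set $\mathcal N$, empty if $q=0$, with this property: if $b\notin\mathcal N$ and $R\ge\max_i\|b_i\|$, then there is $j_0$ such that $b$ is not $(\ell_j,t_j)$-exceptional for any subproblem and any $j\ge j_0$.

Fix $b\notin\mathcal N$ and such an integer $R>2C_b+1$. We claim that
$$d(y,sol(b))\le C\omega(r)\quad\text{for every } r\text{-stationary point } y.\tag{4.8}$$
For $r=0$ this is clear. For $r\ge r_0:=t_{j_0}/\ell_{j_0}$ it follows from (4.7).

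Let $0<r<r_0$ and $y\notin sol(b)$. By Lemma 2.3(ii), $y$ is $r$-stationary for some subproblem, and we work in that subproblem. Let $j\ge j_0$ be the largest index with $r\le t_j/\ell_j$. Then $j\le\log_2(1/r)$ and $r>t_{j+1}/\ell_{j+1}$, so $\ell_j\le C\omega(r)$.

By (4.7), $\|y-o\|\le2C_b$. By (2.2), $y_j:=y$ is an $(\ell_j,t_j)$-solution. Since $b$ is not exceptional, we find successively $(\ell_l,t_l)$-solutions $y_l$, for $l\ge j$, with $\|y_{l+1}-y_l\|\le\ell_l/2$. They converge to a point $y^*$ with $\|y^*-y\|\le\ell_j$, and so $\|y^*-o\|<R$.

If $\xi^l$ is the weight of $y_l$, convexity gives
$$k^b_{\xi^l}(y_l,z)\ge-\frac{t_l}{\ell_l}\max\{\ell_l,\|z-y_l\|\}\qquad(z\in D).$$
We have $t_l/\ell_l\to0$. Passing to a convergent subsequence of the weights and using Lemma 2.4, we get $y^*\in sol(b)$. This proves (4.8).

Finally, let $x\in\mathbb R^n$, and let $\rho$ be the square root of either D-gap function at $x$. By Lemma 2.3(i), there is a $C\rho$-stationary point within distance $C\rho$ of $x$. Since $\rho\le\omega(\rho)$ and $\omega(C\rho)\le C\omega(\rho)$ for $C\ge1$, the theorem follows from (4.8). □

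## 5 Applications and Examples

Consider the mixed vector variational inequality given by
$$f_i(x,y)=\langle F_i(x),y-x\rangle+g_i(y)-g_i(x),$$
where $F_i:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz and $g_i:\mathbb R^n\to\mathbb R$ is convex. Assumption A, D1) and D2) hold, so Theorem 4.4 applies on every compact convex set of positive dimension. The choice $g_i=0$ gives the weak Stampacchia vector variational inequality. The choice $F_i=0$ gives nonsmooth convex vector optimization.

The perturbation need not make the bifunctions grow away from a solution, so Theorem 4.4 does not rest on such a growth property.

**Example 5.1.** Let $K$ be the unit disc, let $A$ be the rotation by $\pi/2$, and let $f_1(x,y)=f_2(x,y)=\langle Ax,y-x\rangle$. For $b_1,b_2\in\operatorname{int}K$, the point $x^*=A^{-1}(b_1+b_2)/2$ is a solution. For both $i$ we have $f^b_i(x^*,y)=f^b_i(y,x^*)=0$ whenever $y-x^*\perp b_1-b_2$.

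The exceptional set in Theorem 4.4 cannot be omitted.

**Example 5.2.** Let $m=n=1$, $K=[-1,1]$ and $f(x,y)=F(x)(y-x)$, where $F(x)=\operatorname{sign}(x)e^{-1/|x|}$ and $F(0)=0$. Then $sol(0)=\{0\}$, while $\zeta^0_{\alpha\beta}(x)\le F(x)^2/(4\alpha\lambda)$ on $K$. So no Hölder error bound holds at $b=0$.

We now show that the exponent $1/(2\gamma)$ is optimal.

**Theorem 5.3.** *Let $m,n\ge1$, $0\le q\le m$ and $K=\mathbb R^n$. There are Lipschitz monotone maps $F_i$ such that the bifunctions $f_i(x,y)=\langle F_i(x),y-x\rangle$ satisfy the hypotheses of Theorem 4.4 with this $q$, and a nonempty open set $U$ of parameters, with the following property. For almost every $b\in U$, there is a bounded sequence $x^j\notin sol(b)$ with $\zeta^b_{\alpha\beta}(x^j)\to0$ and*
$$\frac{d(x^j,sol(b))}{\zeta^b_{\alpha\beta}(x^j)^\theta}\to\infty\qquad\text{for every }\theta>\frac1{2\gamma}.$$
*The same holds for $\phi^b_{\alpha\beta}$.*

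*Proof.* By Lemma 2.3(i), it suffices to treat $\zeta^b_{\alpha\beta}$. By separation, $x\in sol(b)$ if and only if $F_\xi(x)=b_\xi$ for some $\xi\in S^m$. By (2.1),
$$\zeta^b_{\alpha\beta}(x)\le\phi^b_\alpha(x)\le\frac{\|F_\xi(x)-b_\xi\|^2}{4\alpha\lambda}\qquad(\xi\in S^m).\tag{5.1}$$

Suppose first that $\gamma=1$. Let $\varphi(s)=\min\{s,\max\{2,s-1\}\}$. Let $F_i$ apply $\varphi$ to each coordinate for $i\le q$, and let $F_i$ be the identity for $i>q$. For $b_i\in(0,1)^n$, the set $sol(b)$ is the convex hull of the $b_i$. Near it, (5.1) gives $\zeta^b_{\alpha\beta}(x)\le Cd(x,sol(b))^2$, which suffices.

Now let $\gamma>1$. We distinguish two cases:

- Case A: $q\ge2$. Put $\nu=\min\{q,n\}$, so that $\gamma=\nu$.
- Case B: $q=1$. Put $\nu=p$, so that $\gamma=2-1/\nu$.

In both cases $\nu\ge2$.

*The maps.* Let $M_j=2^{4^j}$ and
$$G(s)=s+\sum_{j\ge1}\frac{\lfloor M_js\rfloor+\frac12}{2^jM_j}.$$
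Let $\varphi$ be the inverse of $G$, with the jumps of $G$ filled in. It is nondecreasing and $1$-Lipschitz, and $\varphi(s)=s/2+O(1)$. Set
$$F_i(x)=(\varphi(x_1),\dots,\varphi(x_\nu),x_{\nu+1},\dots,x_n)\quad(i\le q),\qquad F_i(x)=x\quad(i>q).$$
The hypotheses of Theorem 4.4 hold. For any weight, the last $n-\nu$ equations of $F_\xi(x)=b_\xi$ can be solved exactly, and we shall exclude solutions using only the first $\nu$ equations. So we may assume that $n=\nu$.

For $s\in M_j^{-1}\mathbb Z$, we have $\varphi=s$ on the interval of radius $d_j=2^{-j-1}/M_j$ with centre
$$\tfrac12\big(G(s-)+G(s+)\big)=\lambda_js+\Gamma_j(s).$$
Here $\lambda_j=1+\sum_{l\ge j}2^{-l}$, and $\Gamma_j$ is the sum of the first $j-1$ terms of the series. The function $\Gamma_j$ is constant between consecutive points of $M_{j-1}^{-1}\mathbb Z$. We apply it to vectors coordinatewise.

Let $\Lambda$ be a large constant and $U_0=(0,1)^\nu$. Define $U$ by
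$$b_1\in U_0,\qquad b_{i+1}\in\Lambda e_i+U_0\quad(1\le i<\nu),\qquad b_i\in-\Lambda e_\nu+U_0\quad(i>\nu).$$
In Case A put $a^j=b_1$ and $R_j=M_j$. In Case B put $a^j=\lambda_jb_1+\Gamma_j(b_1)$ and $R_j=M_j^{1/\nu}$.

Write $z'$ for the first $\nu-1$ coordinates of a vector $z$. The vectors $g_i=b_{i+1}-a^j=\Lambda e_i+O(1)$, for $i<\nu$, have a common normal $\mathbf n=(-\eta,1)$ with $\eta=O(1/\Lambda)$. Put $\tau_j=j^2R_j^{1-\nu}$.

*A lattice point.* We claim that, for almost every $b\in U$ and all large $j$, there is $v\in M_j^{-1}\mathbb Z^\nu$ such that $z=M_j(v-b_1)$ satisfies
$$z'\in[R_j,2R_j]^{\nu-1},\qquad\langle\mathbf n,z\rangle\in[\tau_j,2\tau_j].\tag{5.2}$$
Fix all the $b_i'$. There are at least $cR_j^{\nu-1}$ candidates $z'$, and they differ by integer vectors. A candidate succeeds if
$$-M_jb_{1,\nu}-\langle\eta,z'\rangle\in[\tau_j,2\tau_j]+\mathbb Z .$$
For $(b_{1,\nu},\eta)$ uniformly distributed on $(0,1)\times(-\frac12,\frac12)^{\nu-1}$, these events have probability $\tau_j$ and are pairwise independent. By Chebyshev's inequality, the probability that all of them fail is $O(j^{-2})$. For fixed $b_{1,\nu}$, the map $\eta\mapsto(b_{i+1,\nu})_{i<\nu}$ is affine with bounded determinant. So the set of $b\in U$ for which (5.2) has no solution has measure $O(j^{-2})$. The Borel–Cantelli lemma proves the claim.

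By (5.2),
$$v-b_1=\sum_{i<\nu}s_ig_i+\varrho e_\nu,\qquad0<s_i\le\frac{3R_j}{\Lambda M_j},\qquad j^2M_j^{-\gamma}\le\varrho\le2j^2M_j^{-\gamma}.$$
Let $x^j=\lambda_jv+\Gamma_j(v)$, and let $\mathcal C=x^j+[-d_j,d_j]^\nu$. These cubes are bounded independently of $j$ and $\Lambda$. On $\mathcal C$ we have $F_i=v$ for $i\le q$. For large $\Lambda$, we also have $\langle\mathbf n,F_i-b_i\rangle\ge1$ on $\mathcal C$ for $i>\nu$. We show that $x^j$ has a residual of norm at most $2\varrho$, and that $\mathcal C$ contains no solution.

*Case A.* The weight $(1-\sum s_i,s_1,\dots,s_{\nu-1},0,\dots,0)$ gives the residual $\varrho e_\nu$ at $x^j$. On $\mathcal C$ we have $\langle\mathbf n,F_i-b_i\rangle=\varrho>0$ for $i\le\nu$. Hence $\mathcal C$ contains no solution.

*Case B.* The series $\sum_jM_{j-1}R_j/M_j$ converges. So, for almost every $b_1$ and all large $j$, no point of $M_{j-1}^{-1}\mathbb Z$ lies within $CR_j/M_j$ of a coordinate of $b_1$. Then $\Gamma_j(v)=\Gamma_j(b_1)$, and
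$$F_{i+1}(x^j+u)-b_{i+1}=\lambda_j(v-b_1)-g_i+u\qquad(1\le i<\nu).$$
The weight $(1-\lambda_j\sum s_i,s_1,\dots,s_{\nu-1},0,\dots,0)$ has sum at least $\frac12$ and gives the residual $\varrho e_\nu$ at $x^j$.

Suppose that $F_\xi=b_\xi$ at a point of $\mathcal C$, with $\xi\in S^m$. Put $s=\sum_{2\le i\le\nu}\xi_i$ and $\bar s=\sum_{i>\nu}\xi_i$. Taking the inner product with $\mathbf n$ gives $\varrho+\bar s/2\le Csd_j$. The first $\nu-1$ coordinates then give
$$s\le C(R_j/M_j+d_j+\bar s)\le CR_j/M_j .$$
Hence $\varrho\le CR_j/M_j^2=CM_j^{-\gamma}$, which is false for large $j$.

In both cases $d(x^j,sol(b))\ge2^{-j-1}/M_j$, while (5.1) gives $\zeta^b_{\alpha\beta}(x^j)\le Cj^4M_j^{-2\gamma}$. Since $M_j=2^{4^j}$, the theorem follows. □

## 6 Conclusions

Under Assumption A and D1)–D3), both D-gap functions give global error bounds for almost every linear perturbation of a monotone vector equilibrium problem. The optimal exponent is $1/(2\gamma)$ with $\gamma$ given by (1.2). In particular, it exceeds $1/4$ when only one component fails to be strongly monotone. When two or more fail, it does not depend on the number of strongly monotone components.

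The constant in the bound depends on the perturbation and is not explicit. We have not determined whether the logarithmic factor for $q\ge1$ can be reduced or removed.
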